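# The Smallest Lipschitz Bound of a Stabilizing Controller: When Neural Feedback Beats Every Linear Gain

Claude

*Autonomous unpublished manuscript*

**Abstract**—A Lipschitz neural controller needs a Lipschitz bound before it can be trained, and this bound is usually read off a stabilizing linear gain. We ask whether a nonlinear controller with a smaller Lipschitz constant can still admit a robust control Lyapunov function when the plant itself is linear. With at most two states, it cannot. With three states, the saving can be arbitrarily large, and with four states a single ReLU neuron achieves an arbitrarily large saving. For fully actuated plants $\dot x=Ax+u$ with $\|A\|\le1$, the saving can be exponential in the dimension $n$. If the least linear gain of such a plant is a small number $\lambda$, the least Lipschitz constant can be as low as $\lambda^{\Theta(n)}$, and the order of this exponent is optimal. It is attained by rescaling one fixed ReLU network.

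**Index Terms**—Stability of nonlinear systems, neural networks, robust control, minimum-gain stabilization

## I. Introduction

The Lipschitz constant of a feedback law bounds the effect of a measurement error on the actuator. For a neural controller, it also enters the cost of verifying the closed loop. It is therefore natural to keep this constant as small as stability allows.

Lipschitz neural networks (LNNs) enforce a prescribed bound by construction. Wei, Krishnamurthy, and Khorrami [1] use them to learn a controller together with a robust control Lyapunov function (RCLF), and the error terms of their verifier grow with the bound of the controller. To secure enough control authority, they set this bound at or slightly above the norm of an LQR gain [1, Appendix A]. For a linear plant, that choice is sufficient. We ask whether the norm of the *best* linear gain is necessary.

Minimum-norm linear stabilization has been studied as a nonconvex optimization problem [2]. For nonlinear feedback, [3] derives growth restrictions from a quantitative form of Brockett's condition, and [4] finds the largest Lipschitz bound of a correction that preserves the decrease of a given Lyapunov function. Nonlinear feedback is known to outperform linear feedback for uncertain plants [5], [6], and a cost separation for ReLU controllers under input constraints is proved in [7]. Time-varying, hybrid, and switched gains can also enlarge what output feedback achieves [8]–[10]. In our setting the plant is known and time-invariant, the whole state is measured, and the controller has no clock or memory.

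The question is an instability counterpart of the Markus–Yamabe and Kalman problems, which ask whether Hurwitz Jacobians force stability. The former has a positive answer in the plane [11] and a negative one in higher dimensions [12]. Here we ask whether a convex set of *unstable* Jacobians forces instability. The closest work we know is [13], which shows that the stability of the two pieces of a continuous piecewise linear system in $\mathbb R^3$ does not decide the stability of the whole. We are not aware of an earlier comparison of the least Lipschitz constant with the least linear gain.

*Our contributions:* (1) We prove that the two quantities coincide for every linear plant with at most two states (Theorem 1). (2) We show that their ratio is unbounded with three states and one input (Theorem 2), and that one ReLU neuron gives an unbounded ratio with four states (Theorem 3). (3) For normalized fully actuated plants, we prove an exponential separation and determine the largest possible saving at small gains, up to a constant factor in the exponent (Theorem 4). The lower bounds assume only that an RCLF exists, whereas the separating controllers in these theorems give global exponential stability.

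## II. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\operatorname{Lip}(\cdot)$ for the corresponding Lipschitz constant, and $B_2(0,r)$ for the closed ball of radius $r$. The space $\mathbb C^k$ is identified with $\mathbb R^{2k}$. We set $y_+=\max(y,0)$. A system is GES if its origin is globally exponentially stable. The letter $C$ denotes a positive constant that may change between lines.

## III. Preliminaries

Consider the plant
$$
\dot x=Ax+Bu+d(t,x),\qquad \|d(t,x)\|\le\epsilon(x),\tag{1}
$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. A controller is a globally Lipschitz map $\pi:\mathbb R^n\to\mathbb R^m$ with $\pi(0)=0$. The nominal closed loop is $\dot x=f(x)=Ax+B\pi(x)$.

We use two facts about networks. First, by positive homogeneity, a ReLU network whose weight matrices have spectral norms with product $\gamma>0$ can be rewritten, up to an output constant, as a spectrally normalized LNN with bound $\gamma$ in the sense of [1]. Second, every continuous piecewise affine function on $\mathbb R^p$ with finitely many pieces is a ReLU network with $\lceil\log_2(p+1)\rceil$ hidden layers [14].

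The following is [1, Definition 3], with compactness made explicit.

**Definition 1.** Let $D$ be a domain containing the origin. A function $V\in\mathcal C^1(D)$ is an RCLF with cutoff $\mu>0$ if:

1. some sublevel set $\Omega=\{x\in D: V(x)\le V_r\}$ is compact and contains $B_2(0,\mu)$;
2. $V$ lies between two class $\mathcal K$ functions of $\|x\|$;
3. for some Lipschitz positive definite $\omega$, we have $\nabla V(x)^\top(f(x)+d)\le-\omega(x)$ whenever $x\in D$, $\|x\|\ge\mu$, and $\|d\|\le\epsilon(x)$.

**Property 1.** If $V$ is an RCLF, every solution of $\dot x=f(x)$ that starts in $\Omega$ lies in $\operatorname{int}\Omega$ for all $t>0$. The same holds for each Lipschitz vector field that is sufficiently close to $f$ uniformly on $\Omega$.

*Proof.* On the compact set $\partial\Omega$ we have $V=V_r$ and $\|x\|\ge\mu$, so $\nabla V^\top f<0$. This inequality survives small perturbations of $f$. A solution that meets $\partial\Omega$ is therefore outside $\Omega$ just before that instant and in $\operatorname{int}\Omega$ just after it. ∎

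**Property 2.** If $f$ is globally Lipschitz and GES, there are $V\in\mathcal C^1(\mathbb R^n)$ and $c_1,c_2,\nu>0$ such that $c_1\|x\|^2\le V(x)\le c_2\|x\|^2$ and
$$
\nabla V(x)^\top(f(x)+d)\le-\tfrac14\|x\|^2\quad\text{whenever }\|d\|\le\nu\|x\|.
$$
Thus $V$ is an RCLF for every cutoff $\mu$, with $\epsilon(x)=\nu\max(\|x\|,\mu)$ and arbitrarily large $\Omega$.

*Proof.* This is a standard converse Lyapunov argument, included in Appendix A. ∎

**Definition 2.** With the convention $\inf\varnothing=\infty$, let
$$
\begin{aligned}
\gamma_{\rm lin}(A,B)&=\inf\{\|K\|: A+BK\text{ is Hurwitz}\},\\
\gamma_{\rm Lip}(A,B)&=\inf\{\operatorname{Lip}(\pi):\text{an RCLF exists for some }\mu>0,\ \epsilon\ge0\}.
\end{aligned}
$$

Property 2 gives $\gamma_{\rm Lip}\le\gamma_{\rm lin}$. Every stabilizing LQR gain has norm at least $\gamma_{\rm lin}$.

We also use the low-gain lemma [15]: if $(A_0,B)$ is stabilizable and $A_0$ has no eigenvalue with positive real part, then $A_0+BK$ is Hurwitz for some $K$ of arbitrarily small norm.

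**Remark 1.** Suppose that $(A,B)$ is stabilizable and that $\pi$ is differentiable at the origin and makes it asymptotically stable. Linearization and the low-gain lemma then give $\operatorname{Lip}(\pi)\ge\gamma_{\rm lin}$. The framework of [1] escapes this argument in two ways: its controllers have ReLU kinks, and its certificates require no decrease near the origin.

## IV. Lower Bounds on the Lipschitz Constant

### A. Planar Systems

Bendixson's criterion integrates the trace of the Jacobian over the interior of a closed orbit. The next lemma integrates the whole Jacobian.

**Lemma 1.** Let $\mathcal M$ be a compact convex set of real $2\times2$ matrices, and let $f:\mathbb R^2\to\mathbb R^2$ be Lipschitz with $Df(x)\in\mathcal M$ almost everywhere. If $\dot x=f(x)$ has an RCLF, then some matrix in $\mathcal M$ has both eigenvalues in the closed left half-plane.

*Proof.* Suppose that every matrix in $\mathcal M$ has an eigenvalue with positive real part. Mollify $f$, and then use Sard's theorem to add a small constant vector that makes $0$ a regular value. The new field, again called $f$, is smooth and satisfies $Df\in\mathcal M$ everywhere. By Property 1, $\Omega$ is still forward invariant.

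There are finitely many equilibria in $\Omega$. Each has an invertible Jacobian with an unstable eigenvalue, so it is a hyperbolic saddle or source. Their stable manifolds have measure zero. Choose a solution $x(t)$ in $\Omega$ that lies on none of them. Its limit set is nonempty and connected and is not a single equilibrium. It therefore contains a point $p$ with $f(p)\ne0$.

Take a short segment through $p$ transversal to $f$. Let $t_1<t_2<\cdots$ be the times at which the solution meets it, and put $p_j=x(t_j)$. By the monotonicity lemma of Poincaré–Bendixson theory, the $p_j$ are monotone along the segment, so $p_j\to p$. The arc $x([t_j,t_{j+1}])$ and the segment $[p_{j+1},p_j]$, which may be a single point, form a piecewise smooth Jordan curve. Let $R_j$ be its interior.

Let $J$ be the rotation by a right angle. Along the arc, the outward normal is $\pm Jf/\|f\|$ with a fixed sign, and $ds=\|f\|\,dt$. The divergence theorem gives
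$$
\int_{R_j}Df\,dx=\pm P_jJ^\top+O(\|p_{j+1}-p_j\|),\qquad
P_j=\int_{t_j}^{t_{j+1}}f(x(t))f(x(t))^\top dt\succeq0.\tag{2}
$$
Each arc spends at least a fixed positive time in a flow box around $p$, so $\operatorname{tr}P_j$ is bounded away from zero. Since $Df$ is bounded, (2) shows that the areas $|R_j|$ are also bounded away from zero for large $j$.

The averages $|R_j|^{-1}\int_{R_j}Df\,dx$ belong to $\mathcal M$. By (2), they have a limit point $M=\pm PJ^\top\in\mathcal M$ with $P\succeq0$. Then $\operatorname{tr}M=0$ and $\det M=\det P\ge0$. Both eigenvalues of $M$ lie on the imaginary axis, which is a contradiction. ∎

**Theorem 1.** If $n\le2$, then $\gamma_{\rm Lip}(A,B)=\gamma_{\rm lin}(A,B)$ for every $A$, every $B$, and any number of inputs.

*Proof.* Let $\pi$ admit an RCLF. If $n=1$, let $a<b$ be the smallest and largest points of $\Omega$. Property 1 gives $f(b)<0<f(a)$. Hence $K=(\pi(b)-\pi(a))/(b-a)$ is stabilizing, and $\|K\|\le\operatorname{Lip}(\pi)$.

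Let $n=2$. We first show that $(A,B)$ is stabilizable. Otherwise, there is $v\ne0$ with $v^*A=sv^*$, $v^*B=0$, and $\operatorname{Re}s\ge0$. Then $|v^*x|$ is nondecreasing along solutions. Its maximum over $\Omega$ is not attained in the interior, so the solution starting from a maximizer contradicts Property 1.

Apply Lemma 1 to $\mathcal M=\{A+BK:\|K\|\le\operatorname{Lip}(\pi)\}$. We obtain $K_0$ with $\|K_0\|\le\operatorname{Lip}(\pi)$ such that $A+BK_0$ has no eigenvalue with positive real part. The low-gain lemma gives $\gamma_{\rm lin}\le\|K_0\|$. ∎

### B. A Frequency-Domain Bound

The following adapts the classical instability form of the circle criterion [16] to RCLFs.

**Lemma 2.** Let $\sigma>0$. Suppose that $A$ has an eigenvalue with real part greater than $\sigma$ and none with real part equal to $\sigma$. Then
$$
\gamma_{\rm Lip}(A,B)\ge\frac1{g_\sigma},\qquad g_\sigma=\sup_{\operatorname{Re}s=\sigma}\|(sI-A)^{-1}B\|.
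$$

*Proof.* Let $\pi$ admit an RCLF. Choose two solutions $x,x'$ in $\Omega$ whose initial difference $e_0\ne0$ lies in the unstable subspace of $A-\sigma I$. For $t\ge0$, put
$$
e(t)=e^{-\sigma t}(x(t)-x'(t)),\qquad w(t)=e^{-\sigma t}\bigl(\pi(x(t))-\pi(x'(t))\bigr).
$$
For $t<0$, put $e(t)=e^{(A-\sigma I)t}e_0$ and $w(t)=0$. Both functions lie in $L^2(\mathbb R)$, the function $e$ is continuous, and $\dot e=(A-\sigma I)e+Bw$. Plancherel's theorem gives
$$
0<\|e\|_{L^2}\le g_\sigma\|w\|_{L^2}\le g_\sigma\operatorname{Lip}(\pi)\|e\|_{L^2}.\qquad∎
$$

## V. Controllers Below the Linear Threshold

### A. Third-Order System

Consider
$$
\dot y=v,\qquad\dot v=a,\qquad\dot a=v+u.\tag{3}
$$
Every stabilizing linear gain for (3) must use the velocity $v$. We construct a Lipschitz controller that does not. Let $\operatorname{sat}$ be the projection of $\mathbb R$ onto $[0,4]$. For a positive integer $N$, define
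$$
\varphi_N(y,a)=-N^2\bigl[a+(2+\sin S)\,y\bigr],\qquad S=N^2\ln|y|-N\operatorname{sat}(-a/y),\tag{4}
$$
with $\varphi_N(0,a)=-N^2a$.

The fast dynamics of $a$ hold the phase $S$ nearly constant, unless the stiffness $-a/y$ is close to $1$ or $3$. The stiffness therefore rises quickly to $3$ when $|y|$ grows and falls quickly to $1$ when $|y|$ shrinks. The limiting motion is Reid's hysteretically damped oscillator $\ddot y=-(2+\operatorname{sgn}(y\dot y))y$ [17]. Switching the stiffness in this way is a familiar device in hybrid control [9], [10]. Here a memoryless Lipschitz map produces it without access to $\dot y$.

**Lemma 3.** The function $\varphi_N$ is globally Lipschitz. For all sufficiently large $N$, system (3) with $u=\varphi_N(y,a)$ is GES.

*Proof.* See Appendix B. ∎

**Theorem 2.** For $0<\delta\le1$, consider the controllable pair
$$
A=\begin{bmatrix}0&1&0\\0&0&\delta^2\\0&1&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\0\\1\end{bmatrix}.
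$$
There is an absolute constant $C$ such that
$$
\gamma_{\rm lin}(A,B)=1,\qquad \delta/4\le\gamma_{\rm Lip}(A,B)\le C\delta .
$$
The upper bound is achieved with a GES closed loop.

*Proof.* The characteristic polynomial of $A+BK$ is
$$
s^3-K_3s^2-\delta^2(1+K_2)s-\delta^2K_1.
$$
It is Hurwitz only if $K_2<-1$. Making it equal to $(s+\tau)^3$ and letting $\tau\downarrow0$ shows that $\gamma_{\rm lin}=1$.

Fix $N$ as in Lemma 3 and take $\pi(x)=\delta\varphi_N(x_1,x_3)$. In the coordinates $(y,v,a)=(x_1,x_2/\delta,x_3)$ and the time $\delta t$, the closed loop is that of Lemma 3. Hence $\gamma_{\rm Lip}\le\delta\operatorname{Lip}(\varphi_N)$.

Finally, $A$ has eigenvalues $0,\pm\delta$, and
$$
(sI-A)^{-1}B=\frac1{s^2-\delta^2}\bigl(\delta^2/s,\ \delta^2,\ s\bigr)^\top .
$$
On the line $\operatorname{Re}s=\delta/2$ we have $|s|=|s-\delta|\ge\delta/2$ and $|s+\delta|\ge3\delta/2$. The three entries are thus at most $8/(3\delta)$, $4/3$, and $2/(3\delta)$ in modulus. So $g_{\delta/2}\le4/\delta$, and Lemma 2 gives the lower bound. ∎

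The controller (4) oscillates at infinitely many scales. Because of the cutoff ball, finitely many scales are enough for an RCLF.

**Corollary 1.** For the plant of Theorem 2 and any $0<\mu\le R$, there is a ReLU LNN controller with two hidden layers and bound at most $C\delta\ln(2R/(\delta\mu))$ that admits an RCLF with cutoff $\mu$, a positive disturbance bound, and $\Omega\supset B_2(0,R)$. The constant $C$ is absolute.

*Proof.* See Appendix C. ∎

### B. A Single ReLU Neuron

With one more state, the simplest network suffices. In the plant below, feedback at the frequency of the unstable oscillation adds energy to it, whichever sign the small gain has. A ReLU also generates higher harmonics, and these remove more energy than the fundamental adds.

**Theorem 3.** There is an absolute constant $k_0>0$ with the following property. For every sufficiently small $\kappa>0$, there is a controllable plant with four states and one input for which $\gamma_{\rm lin}\ge k_0$, while
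$$
\pi(x)=\kappa\max(x_1,0)
$$
makes the closed loop GES.

*Proof.* See Appendix D. ∎

### C. Fully Actuated Systems

Theorems 2 and 3 use plants with one input and badly scaled coordinates. We now normalize the plant and actuate every state. Define
$$
\Gamma_n(\lambda)=\inf\{\gamma_{\rm Lip}(A,I):A\in\mathbb R^{n\times n},\ \|A\|\le1,\ \gamma_{\rm lin}(A,I)=\lambda\}.
$$
Here $\gamma_{\rm lin}(A,I)$ is the distance from $A$ to the Hurwitz matrices.

**Theorem 4.** Let $n\ge6$, $k=\lfloor(n-2)/4\rfloor$, and $0<\lambda\le1/(640k)$. Then
$$
(\lambda/12)^n\ \le\ \Gamma_n(\lambda)\ \le\ 2\sqrt\lambda\,(640k\lambda)^{k/2}.\tag{5}
$$
The upper bound is achieved with a GES closed loop. Up to an absolute factor, it is also achieved, again with a GES closed loop, by the bound of a ReLU LNN. This LNN is a scalar multiple of one fixed network with six inputs and six outputs, independent of $n$ and $\lambda$.

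*Proof.* We prove the lower bound here and the upper bound in Appendix E. Let $s_1,\dots,s_n$ be the eigenvalues of an admissible $A$, and let $\alpha=\max_j\operatorname{Re}s_j$. Feedback by multiples of the identity shows that $0<\lambda\le\alpha\le1$.

By Chebyshev's theorem, a monic real polynomial of degree $n$ has maximum modulus at least $2(\alpha/4)^n$ on $[0,\alpha]$. So some $\sigma\in(0,\alpha)$ satisfies $\prod_j|\sigma-\operatorname{Re}s_j|\ge(\alpha/4)^n$. For $\operatorname{Re}s=\sigma$ and $|s|\le2$,
$$
\|(sI-A)^{-1}\|\le\frac{\|sI-A\|^{n-1}}{|\det(sI-A)|}\le(12/\alpha)^n.
$$
For $|s|>2$, the resolvent has norm at most $1$. Lemma 2 gives $\gamma_{\rm Lip}\ge(\alpha/12)^n\ge(\lambda/12)^n$. ∎

Three consequences of (5) are worth stating.

1. For $\lambda\le(640k)^{-2}$, we have $\lambda^{2n}\le\Gamma_n(\lambda)\le\lambda^{n/36}$.
2. For $n=10$, we have $\Gamma_{10}(\lambda)\le2560\lambda^{3/2}$. The ratio $\gamma_{\rm lin}/\gamma_{\rm Lip}$ is thus unbounded for fully actuated plants of fixed dimension.
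3. For $\lambda=1/(2560k)$, some plant has $\gamma_{\rm lin}/\gamma_{\rm Lip}\ge2^k/(102\sqrt k)$.

**Remark 2.** The construction borrows the principle of a superheterodyne receiver. The plant has one unstable oscillator and two stable chains that amplify signals at twice and three times its frequency. Linear feedback preserves frequency and cannot use these amplifiers. The nonlinear controller sends the second and third harmonics through the chains and mixes the outputs to recover the fundamental. The price is a large transient in the chains, so a small Lipschitz constant should not be read as a small overshoot or a large disturbance margin.

## VI. Conclusion

The least stabilizing linear gain is the exact Lipschitz threshold for an RCLF of every linear plant with at most two states. From three states on, it can exceed the true threshold by any factor, and the excess can be exponential in the dimension for normalized fully actuated plants. A Lipschitz bound taken from an LQR design can therefore be far larger than an LNN controller needs.

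Our bounds leave a gap in the constant of the exponent: as $\lambda\to0$, (5) places the exponent of $\lambda$ between roughly $n/8$ and $n$. The smallest dimension with an unbounded ratio under full actuation is also undetermined, and lies between three and ten.

## Appendix

### A. Proof of Property 2

Let $\phi_t$ be the flow. Choose $T$ with $\|\phi_T(x)\|\le\|x\|/2$ for all $x$, and put $V_0(x)=\int_0^T\|\phi_t(x)\|^2dt$. By Grönwall's inequality, $V_0$ is locally Lipschitz and comparable to $\|x\|^2$. At each point of differentiability,
$$
\|\nabla V_0(x)\|\le C\|x\|,\qquad\nabla V_0(x)^\top f(x)=\|\phi_T(x)\|^2-\|x\|^2\le-\tfrac34\|x\|^2.
$$

Let $\varrho$ be a smooth probability density supported in the unit ball. For small $\tau>0$, put $x_\xi=x+\tau\|x\|\xi$ and $V(x)=\int V_0(x_\xi)\varrho(\xi)\,d\xi$. Then $V$ is comparable to $\|x\|^2$, and a change of variables shows that it is smooth away from the origin. For $x\ne0$,
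$$
\nabla V(x)^\top=\int\nabla V_0(x_\xi)^\top\Bigl(I+\tau\frac{\xi x^\top}{\|x\|}\Bigr)\varrho(\xi)\,d\xi.
$$
Hence $\|\nabla V(x)\|\le C\|x\|$, and $V\in\mathcal C^1(\mathbb R^n)$. Since $(I+\tau\xi x^\top/\|x\|)f(x)=f(x_\xi)+O(\tau\|x\|)$, we get $\nabla V^\top f\le-\frac12\|x\|^2$ for small $\tau$. Take $\nu=1/(4C)$. ∎

### B. Proof of Lemma 3

**Lipschitz continuity.** Put $r=-a/y$. Almost everywhere on $\{y\ne0\}$,
$$
\partial_a(y\sin S)=N\operatorname{sat}'(r)\cos S,\qquad
\partial_y(y\sin S)=\sin S+\bigl(N^2+Nr\operatorname{sat}'(r)\bigr)\cos S.
$$
Both derivatives are bounded, and $y\sin S$ extends continuously by zero to $y=0$. So $\varphi_N$ is globally Lipschitz.

**Reduction to a fixed horizon.** Write $z=(y,v,a)$ and allow an arbitrary constant phase $\theta$ to be added to $S$. Multiplying a solution by a positive number gives a solution with another phase. Let $T=8\pi$. It suffices to show that, for all large $N$, the condition $\|z(0)\|=1$ implies $\|z(T)\|\le1/2$ for every phase. Iteration and Grönwall's inequality then give GES.

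Suppose instead that along a sequence $N\to\infty$ there are phases $\theta_N$ and solutions with $\|z_N(0)\|=1$ and $\|z_N(T)\|>1/2$.

**Compactness.** Put $b_N=2+\sin S\in[1,3]$, with $b_N=2$ when $y_N=0$. Variation of constants gives
$$
a_N(t)=e^{-N^2t}a_N(0)+\int_0^te^{-N^2(t-s)}\bigl(v_N-N^2b_Ny_N\bigr)(s)\,ds.\tag{6}
$$
Thus $|a_N(t)|\le1+4\max_{s\le t}\|(y_N,v_N)(s)\|$, and Grönwall's inequality bounds $z_N$ on $[0,T]$ uniformly in $N$. In particular, $(y_N,v_N)$ is uniformly Lipschitz, and (6) yields
$$
a_N(t)=-\bar b_N(t)y_N(t)+O\bigl(N^{-2}+e^{-N^2t}\bigr),\tag{7}
$$
where $\bar b_N(t)\in[1,3]$ is a weighted average of $b_N$.

Pass to a subsequence along which $(y_N,v_N)\to(y,v)$ uniformly and $\bar b_N\to b$ weakly-$*$ in $L^\infty$. Then, almost everywhere,
$$
\dot y=v,\qquad\dot v=-b(t)y,\qquad1\le b\le3.
$$
Moreover, $\limsup|a_N(T)|\le3|y(T)|$.

**Identification of the limit.** Let $[t_0,t_1]\subset(0,T]$ be an interval on which $yv\ne0$, and let $\varsigma$ be the sign of $yv$ there. For large $N$, the ratio $w=v_N/y_N$ is uniformly bounded on this interval and satisfies $\varsigma w\ge w_0>0$. By (7), $r=-a_N/y_N$ lies in $[1-o(1),3+o(1)]$, so the saturation is inactive. Direct differentiation gives
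$$
\dot r=N^2(2+\sin S-r)-(1+r)w,\qquad\dot S=N^2w-N\dot r.
$$
Put $g=1-\varsigma(r-2)$ and $\Sigma=\varsigma S$. Then $-o(1)\le g\le2+o(1)$, and
$$
\dot g=-N^2(g-1+\sin\Sigma)+O(1),\qquad\dot\Sigma=N^2|w|+N\dot g.\tag{8}
$$

Fix $\eta>0$. Whenever $g\ge\eta$ and $\sin\Sigma=1$, we have $\dot\Sigma\le O(N^2)-\eta N^3<0$ for large $N$. On an interval $[s,t]$ where $g\ge\eta$, the phase $\Sigma$ therefore cannot cross a level in $\pi/2+2\pi\mathbb Z$ upward. Hence $\Sigma(t)-\Sigma(s)\le2\pi$. Integrating the second equation in (8) gives
$$
g(t)\le g(s)-Nw_0(t-s)+2\pi/N.\tag{9}
$$

Now fix $t\in(t_0,t_1]$. For large $N$, (9) rules out $g\ge\eta$ on all of $[t_0,t]$. So either $g(t)\le\eta$, or we may apply (9) from the last time before $t$ at which $g=\eta$. In both cases $g(t)\le\eta+2\pi/N$. As $\eta$ is arbitrary, $g(t)\to0$. By bounded convergence, $b=2+\varsigma$ almost everywhere on $[t_0,t_1]$.

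**Decay of the limit.** We have shown that $b=3$ where $yv>0$ and $b=1$ where $yv<0$, almost everywhere. Therefore $\frac d{dt}(y^2+v^2)=2yv(1-b)\le0$.

Unless $(y,v)\equiv0$, the vector $(y,v)$ never vanishes and rotates clockwise with angular speed $(v^2+by^2)/(v^2+y^2)\ge1$. In each time interval of length $2\pi$, it crosses a full quadrant where $yv>0$. In that quadrant $v^2+3y^2$ is constant, so $\|(y,v)\|$ shrinks by the factor $\sqrt3$. Hence $\|(y,v)(T)\|\le1/9$, and
$$
\limsup\|z_N(T)\|\le\sqrt{10}/9<1/2.
$$
This is a contradiction. ∎

### C. Proof of Corollary 1

Fix $\varphi=\varphi_N$ as in Lemma 3. Let $W$ and $\nu$ be the function and constant that Property 2 gives for the closed loop of (3). With $z=(x_1,x_2/\delta,x_3)$, we have $\|x\|\le\|z\|\le\|x\|/\delta$. So $V(x)=W(z)$ has a compact sublevel set that contains $B_2(0,R)$ and lies in $D=\{\|z\|<CR/\delta\}$.

Write $\zeta=(y,a)$. It suffices to find a network $\tilde\varphi$ with $\tilde\varphi(0)=0$ and
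$$
|\tilde\varphi(\zeta)-\varphi(\zeta)|\le\tfrac\nu4(\|\zeta\|+\mu)\qquad\text{for }\|\zeta\|\le CR/\delta.\tag{10}
$$
Indeed, under the controller $\delta\tilde\varphi(x_1,x_3)$, the error in (10) is at most $\frac\nu2\|z\|$ when $x\in D$ and $\|x\|\ge\mu$. The other half of $\nu$ absorbs a positive disturbance bound.

Put $\Lambda=e^{2\pi}$, so that $\varphi(\Lambda\zeta)=\Lambda\varphi(\zeta)$. Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,1]$ and to $0$ on $[\Lambda,\infty)$. Define
$$
\psi(\zeta)=\varphi(\zeta)\bigl[\chi(\|\zeta\|)-\chi(\Lambda\|\zeta\|)\bigr].
$$
Interpolation on a fine triangular grid gives a continuous piecewise affine $\tilde\psi$, supported in $\Lambda^{-2}\le\|\zeta\|\le\Lambda^2$, with $\sup|\tilde\psi-\psi|\le\nu/(8\Lambda^2)$. It is a fixed ReLU network with two hidden layers. Set
$$
\tilde\varphi(\zeta)=\sum_{j=j_0}^{j_1}\Lambda^j\tilde\psi(\Lambda^{-j}\zeta).
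$$
With $\psi$ in place of $\tilde\psi$, this sum telescopes to $\varphi(\zeta)[\chi(\Lambda^{-j_1}\|\zeta\|)-\chi(\Lambda^{1-j_0}\|\zeta\|)]$. Only indices with $\Lambda^j\le\Lambda^2\|\zeta\|$ contribute to the interpolation error. Hence, for $\|\zeta\|\le\Lambda^{j_1}$,
$$
|\tilde\varphi(\zeta)-\varphi(\zeta)|\le\operatorname{Lip}(\varphi)\Lambda^{j_0}+\tfrac\nu4\|\zeta\|.
$$
So (10) holds with $Q=j_1-j_0+1=O(\ln(2R/(\delta\mu)))$ summands.

The summands have the same weights and differ only in their biases. Running them in parallel multiplies the norms of the first and last weight matrices by $\sqrt Q$ and leaves the middle norm unchanged. The LNN bound of $\delta\tilde\varphi$ is therefore $O(\delta Q)$. ∎

### D. Proof of Theorem 3

Put $\eta=10^{-3}\kappa^2$ and consider
$$
\ddot q-2\eta\dot q+q=u,\qquad\ddot\xi+2\dot\xi+\xi=u,\qquad y=q+\dot\xi-\xi/10.
$$
The two subsystems are controllable and have disjoint spectra, so the plant is controllable. We use the state $x=(y,\delta\dot q,\delta\xi,\delta\dot\xi)$, where $\delta>0$ is chosen last. The transfer function from $u$ to $y-q$ is $H(s)=(s-\frac1{10})/(s+1)^2$, and
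$$
\operatorname{Re}\bigl(i\omega H(i\omega)\bigr)=-\omega\operatorname{Im}H(i\omega)=\frac{\omega^2(\omega^2-6/5)}{(1+\omega^2)^2}.\tag{11}
$$

**Linear feedback.** Under $u=ky$, the characteristic polynomial is
$$
(s^2-2\eta s+1)\bigl[(s+1)^2-k(s-\tfrac1{10})\bigr]-k(s+1)^2.
$$
By Rouché's theorem, there are absolute constants $k_0,\eta_0>0$ such that it has exactly one root in $|s-i|<1/20$ whenever $|k|\le k_0$ and $0<\eta\le\eta_0$. This root depends continuously on $k$ and has real part $\eta$ at $k=0$.

For $k\ne0$, a root $i\omega$ in this disc would satisfy
$$
\frac1{1-\omega^2-2i\eta\omega}+H(i\omega)=\frac1k.
$$
Both terms on the left have positive imaginary part, the second by (11) because $\omega^2<6/5$. This is impossible, so the root stays in the open right half-plane for all $|k|\le k_0$.

A general gain acts as $Kx=K_1y+\delta(K_2\dot q+K_3\xi+K_4\dot\xi)$. For fixed $\kappa$, compactness and continuity of eigenvalues show that every $K$ with $\|K\|\le k_0$ leaves the loop unstable once $\delta$ is small enough. Thus $\gamma_{\rm lin}\ge k_0$.

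**ReLU feedback.** The stability of the loop with $u=\kappa y_+$ does not depend on $\delta$. With $\xi=\kappa\zeta$, the loop reads
$$
\ddot q+q=2\eta\dot q+\kappa y_+,\qquad\ddot\zeta+2\dot\zeta+\zeta=y_+,\qquad y=q+\kappa(\dot\zeta-\zeta/10).\tag{12}
$$
Let $r=\|(q,\dot q)\|$ and $\rho=\|(\zeta,\dot\zeta)\|$. The Lur'e–Postnikov-type function $E=\frac12r^2-\frac\kappa2y_+^2$ satisfies the exact identity
$$
\dot E=\kappa^2F,\qquad F=2\cdot10^{-3}\dot q^2-y_+(\ddot\zeta-\dot\zeta/10).
$$

First set $\kappa=0$ in (12), and denote the initial values of $r,\rho$ by $r_0,\rho_0$. Then $y=q=r_0\cos(t+\theta)$. The state $(\zeta,\dot\zeta)$ approaches its periodic response with error at most $C(r_0+\rho_0)e^{-t/2}$.

The Fourier coefficients of $(\cos t)_+$ at frequencies $1$ and $2$ are $1/2$ and $2/(3\pi)$. The quantity (11) equals $-1/20$ at $\omega=1$ and $56/125$ at $\omega=2$, and it is nonnegative at all other nonnegative integers. So the mean of $F$ along the periodic response is at most
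$$
r_0^2\Bigl[10^{-3}-\frac12\Bigl(-\frac1{80}+\frac4{9\pi^2}\cdot\frac{56}{125}\Bigr)\Bigr]\le-0.002\,r_0^2.
$$
Consequently, with $C$ independent of $T$,
$$
\int_0^TF\,dt+\rho(T)^2-\rho_0^2\le-0.002\,Tr_0^2+Cr_0(r_0+\rho_0)+(Ce^{-T}-1)\rho_0^2.
$$
Fix $T$ so large that the right side is at most $-\frac34(r_0^2+\rho_0^2)$ for all $r_0,\rho_0$.

For small $\kappa>0$, the vector field (12) is uniformly Lipschitz and differs from the one at $\kappa=0$ by $O(\kappa)(r+\rho)$. By Grönwall's inequality, the left side above changes by $O(\kappa)(r_0^2+\rho_0^2)$. Thus $U=E+\kappa^2\rho^2$ satisfies
$$
U(T)-U(0)\le-\tfrac12\kappa^2(r_0^2+\rho_0^2)
$$
for small $\kappa$. Since $y^2\le2r^2+4\kappa^2\rho^2$, we also have
$$
(\tfrac12-\kappa)r^2+\kappa^2(1-2\kappa)\rho^2\le U\le r^2+\rho^2.
$$
Hence $U(T)\le(1-\kappa^2/2)U(0)$ for every initial state, which proves GES. ∎

### E. Proof of the Upper Bound in Theorem 4

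**The plant.** Put $\beta=80k\lambda\le1/8$, and let $Z$ be the $k\times k$ lower shift matrix. With $w\in\mathbb C$ and $z_2,z_3\in\mathbb C^k$, consider
$$
\dot w=(\lambda+\tfrac i4)w+u_0,\qquad
\dot z_j=(\tfrac{ij}4-\beta)z_j+\tfrac18Zz_j+u_j,\quad j=2,3.
$$
Append $n-4k-2$ real states with dynamics $\dot x_l=-x_l+u_l$. The resulting real matrix satisfies $\|A\|\le\frac34+\beta+\frac18\le1$.

**Linear feedback.** Over $\mathbb C$, the matrix $A$ is unitarily equivalent to the direct sum of the three complex blocks, their conjugates, and $-I$. Consider the circle $|s-\lambda-i/4|=\lambda$. On it, the first block of $sI-A$ has modulus $\lambda$. Every other block has smallest singular value at least $\frac14-\lambda-\frac18\ge\lambda$.

If $\|K\|<\lambda$, no matrix $A+tK$ with $0\le t\le1$ has an eigenvalue on this circle. So $A+K$ has an eigenvalue inside it and is not Hurwitz. On the other hand, $A-(\lambda+\tau)I$ is Hurwitz for all $\tau>0$. Therefore $\gamma_{\rm lin}(A,I)=\lambda$.

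**The controller.** Define
$$
h_j(re^{i\theta})=re^{ij\theta},\qquad M(p,q)=\frac{q\bar p}{\max(|p|,|q|)},\qquad M(0,0)=0.
$$
The map $h_j$ is $j$-Lipschitz. In each variable separately, $M$ is the projection onto a disc followed by an isometry, so it is $1$-Lipschitz in each variable. The map $M$ is positively homogeneous, and
$$
M(h_2(w),h_3(w))=w,\qquad M(e^{2i\theta}p,e^{3i\theta}q)=e^{i\theta}M(p,q).
$$

Let $\tilde h_2,\tilde h_3,\tilde M$ be any Lipschitz maps with
$$
|\tilde h_j(w)-h_j(w)|\le\frac{|w|}{32},\qquad|\tilde M(p,q)-M(p,q)|\le\frac{\max(|p|,|q|)}{32}.\tag{13}
$$
Put $\kappa=\frac12\sqrt\lambda\,(8\beta)^{k/2}$. Apply the inputs
$$
u_0=-\kappa\tilde M(z_{2,k},z_{3,k}),\qquad u_{j,1}=\kappa\tilde h_j(w),\quad j=2,3,
$$
and set all other inputs to zero.

With the exact maps $h_j$ and $M$, this controller has Lipschitz constant at most $\sqrt{13}\,\kappa\le2\sqrt\lambda(640k\lambda)^{k/2}$. Linear interpolation on fine simplicial fans gives continuous piecewise linear maps that satisfy (13) and do not depend on $k$ or $\lambda$. Together they form one fixed ReLU network from $\mathbb R^6$ to $\mathbb R^6$, and the resulting controller is an LNN with bound $C\kappa$. It remains to prove GES under (13). The appended states are stable and decoupled, so we omit them.

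**Stability.** Introduce the rotating and rescaled variables
$$
W=e^{-it/4}w,\qquad\zeta_{j,0}=e^{-ijt/4}\tilde h_j(w),\qquad
\zeta_{j,l}=\frac{(8\beta)^l}{8\kappa}e^{-ijt/4}z_{j,l}\quad(1\le l\le k).
$$
Since $8\kappa^2/(8\beta)^k=2\lambda$, they satisfy
$$
\dot\zeta_{j,l}=\beta(\zeta_{j,l-1}-\zeta_{j,l}),\qquad
\dot W=\lambda W-2\lambda\bigl[M(\zeta_{2,k},\zeta_{3,k})+d_0\bigr],
$$
where $|d_0|\le\max_j|\zeta_{j,k}|/32$. Define
$$
e_{j,l}=\zeta_{j,l}-h_j(W),\qquad c_l=\frac1{32}+\frac l{16k},\qquad
U=\max\Bigl\{|W|,\ \max_{j,\,1\le l\le k}\frac{|e_{j,l}|}{c_l}\Bigr\}.
$$
The function $U$ is comparable to the norm of the state, uniformly in time. By (13), the inequality $|e_{j,l}|\le c_lU$ also holds for $l=0$.

Since $c_k=3/32$, we can write $\dot W=-\lambda W-2\lambda E$ with
$$
|E|\le|e_{2,k}|+|e_{3,k}|+|d_0|\le\Bigl(\frac6{32}+\frac{35}{1024}\Bigr)U\le\frac U4.
$$
In particular, $|\dot W|\le\frac32\lambda U$, and $|\frac d{dt}h_j(W)|\le\frac92\lambda U$ almost everywhere.

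All terms in the maximum defining $U$ are locally Lipschitz in time. At almost every time, $\dot U$ therefore equals the derivative of any term that attains the maximum. If $|W|=U$, then
$$
\frac d{dt}|W|\le-\lambda U+2\lambda|E|\le-\frac\lambda2U.
$$
If $|e_{j,l}|=c_lU$ with $l\ge1$, then $\dot e_{j,l}=\beta(e_{j,l-1}-e_{j,l})-\frac d{dt}h_j(W)$ gives
$$
\frac d{dt}|e_{j,l}|\le\Bigl(-\frac\beta{16k}+\frac{9\lambda}2\Bigr)U=-\frac\lambda2U\le-\frac\lambda2c_lU.
$$
Hence $\dot U\le-\lambda U/2$ almost everywhere, and the closed loop is GES. Property 2 supplies the RCLF. ∎
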